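# A Short Proof of the Error Bound for Distributed Private Sparse PCA, with a Corrected Noise Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ge, Wang, Wang and Liu bound the error of a noisy, row-thresholded orthogonal iteration by the sum of an optimization term, a statistical term and a privacy term. We give a short proof of this bound for the same algorithm in their setting: sub-Gaussian samples of norm at most one, privacy-calibrated Gaussian noise, a warm start, and their conditions on sample size, noise and sparsity. We add one hypothesis, which limits the noise level in terms of $\log d$, and we show that the bound is false without it. The proof splits the sample covariance once, along the true principal subspace. It uses no empirical eigenvectors, no eigenspace perturbation theory and no chaining.

## 1 Introduction

In distributed private sparse PCA, data providers multiply a public estimate by their sample covariances and add Gaussian noise. A server averages the replies, orthonormalizes, and keeps the $\widehat s$ largest rows. The main theorem of Ge, Wang, Wang and Liu [1, Theorem 4.3] says that, from a warm start, the error decays geometrically until it reaches the statistical error plus a cost of privacy.

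To our knowledge, the only earlier argument for this bound is the one in [1]. It follows Wang, Lu and Liu [2], who extend the rank-one analysis of Yuan and Zhang [3]. At each iteration it introduces the leading eigenspace of a submatrix of the sample covariance and proves contraction towards that moving target. It then returns to the truth through the empirical process analysis of Vu and Lei [4]. Thresholding is handled by a quadratic inequality between cosines.

We remove the moving target. We write the averaged reply as $Q^*A+B$, where $Q^*$ is the true basis and $B$ is small on every small set of rows. Thresholding then costs one triangle inequality, and the error obeys a linear recursion. The probabilistic input consists of standard bounds for Gaussian matrices and one general covariance inequality, whose short proof we include. The contraction factor also improves, from $\rho^{1/4}$ to $\rho$.

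The statement in [1] needs one correction. Its proof counts noise only on the support of the current iterate, but the next support is selected from all $d$ noisy rows. This selection costs a factor $\sqrt{\log d}$, which we include as Assumption 2.2. Appendix A gives a counterexample to the uncorrected statement. The privacy guarantee [1, Theorem 4.1] is a separate result and is not treated here.

**Related work.** Splitting a perturbation along a fixed invariant subspace is the approach of Hardt and Price [5] to the noisy power method. Comparing with the truth on the union of two supports is standard for iterative hard thresholding [6, 7]. The comparison of discarded and retained rows comes from [3] and also appears in [1, 2]. Bounding the cross-covariance row by row is an idea from [4]. Our contribution is to combine these ideas and to control the orthonormalization that precedes thresholding.

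Liu and Aravkin [8] also compare iterates directly with the population subspace, for column-wise truncation, but their bound has a truncation term that does not vanish with the sample size. Recent work on a single sparse component treats global convergence without privacy [9] and privacy without a norm bound [10], using different algorithms.

## 2 Setting and Main Result

### 2.1 Notations

The samples $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$ have covariance $\Sigma$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and $\lambda_k>\lambda_{k+1}$. Put $\widehat\Sigma=\frac1n\sum_i\mathbf x_i\mathbf x_i^\top$. The columns of $Q^*\in\mathbb R^{d\times k}$ are $k$ leading orthonormal eigenvectors of $\Sigma$. The set $\mathcal S$ of nonzero rows of $Q^*$ has size $s^*$, and $P=I-Q^*Q^{*\top}$.

We write $\|\cdot\|$ for the operator norm and $\sigma_{\min}$ for the least singular value. The matrix $B_{\mathcal J}$ is $B$ with the rows outside $\mathcal J$ set to zero. The error of $Q\in\mathbb R^{d\times k}$ with orthonormal columns is
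$$\mathcal D(Q)=\|PQ\|_{\rm F}=\|(I-QQ^\top)Q^*\|_{\rm F}.$$
Both expressions have square $k-\|Q^\top Q^*\|_{\rm F}^2$. This is the quantity $\|Q^\top Q^{*\perp}\|_{\rm F}$ of [1]. By Pythagoras, $\sigma_{\min}(Q^{*\top}Q)^2\ge1-\mathcal D(Q)^2$.

### 2.2 Algorithm

For $K\in\mathbb R^{d\times k}$, take a thin QR decomposition $K=VU$ and let $\mathcal I$ index the $\widehat s\le d$ rows of $V$ of largest norm. Orthonormalizing $V_{\mathcal I}$ gives $\mathsf{Thr}(K)$. It has $k$ orthonormal columns, is supported on the rows $\mathcal I$, and its range contains that of $V_{\mathcal I}$.

There are $N$ providers. Provider $j$ holds $n_j$ samples with sample covariance $\widehat\Sigma_j$. In round $t$ it sends $\widehat\Sigma_jQ^{(t)}+G_j^{(t)}/n_j$, where $G_j^{(t)}$ has fresh i.i.d. $N(0,\sigma^2)$ entries. The server averages with weights $n_j/n$. Algorithm 1 of [1] is therefore
$$Q^{(1)}=\mathsf{Thr}(Q^{(0)}),\qquad Q^{(t+1)}=\mathsf{Thr}\big(\widehat\Sigma Q^{(t)}+G^{(t)}\big),\quad t=1,\dots,T,$$
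where $G^{(t)}$ has i.i.d. $N(0,\nu^2)$ entries and $\nu=\sqrt N\sigma/n$. Our proof also applies to the value $\nu=N\sigma/n$ used in [1, (B.15)].

### 2.3 Assumptions

Let $\gamma=(3\lambda_{k+1}+\lambda_k)/(\lambda_{k+1}+3\lambda_k)$. Fix $\tau>0$ and $0<\alpha<1-\gamma$, and define
$$\rho=\frac{\gamma}{1-\alpha}\in\Big(\frac13,1\Big),\qquad R=\frac1{\sqrt2}\min\Big\{\sqrt{1-\rho^{1/2}},\frac12\Big\}.$$

**Assumption 2.1** (the setting of [1])**.** We have $\mathbf x_i=\Sigma^{1/2}\mathbf z_i$, where the $\mathbf z_i$ are i.i.d. with mean zero, identity covariance and $\mathbb Ee^{\langle v,\mathbf z_i\rangle}\le e^{\kappa^2\|v\|^2/2}$ for all $v$. Also $\|\mathbf x_i\|\le1$, $\sigma\ge1$, and
$$\frac{2kN(\sqrt{\widehat s}+\sqrt k+\tau)}{n\alpha}\le\frac{\lambda_k}{\sigma},\tag{2.1}$$
$$\frac{\alpha}{1-\alpha}\le\frac1{1+2\sqrt k}\min\Big\{\frac{(1-\rho^2)^{3/2}}3,\frac{1-\rho^{1/4}}6\Big\},\tag{2.2}$$
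$$\widehat s=C_1\Big\lceil\frac{4k}{(\rho^{-1/2}-1)^2}\Big\rceil s^*\quad\text{for some }C_1\ge1,\tag{2.3}$$
$$C_2\frac{\sqrt{\lambda_1\lambda_{k+1}}}{\lambda_k-\lambda_{k+1}}\sqrt{\frac{\widehat s(k+\log d)}n}\le\min\Big\{\frac{(1-\rho^2)^{3/2}}{24},\frac{1-\rho^{1/4}}6\Big\},\tag{2.4}$$
$$\mathcal D(Q^{(0)})\le\rho^{1/2}R.\tag{2.5}$$

**Assumption 2.2** (the correction)**.** $C_3\,\nu\sqrt{\widehat s\log d}\le\alpha\lambda_k$.

Here $C_2$ and $C_3$ are sufficiently large constants. They and the generic constants $c,C$ depend only on $\kappa$.

**Assumption Justifications.**

- Conditions (2.1)–(2.4) are (B.2)–(B.5) of [1], with the $s$ in (B.2) read as $\widehat s$, as in (B.13) there. Condition (2.5) is weaker than (B.6).
- The norm bound is the boundedness assumption of [1]; see its Lemma A.1 and the discussion in [10]. The privacy calibration in that lemma gives $\sigma>3$. We use these two facts only in (3.7), where they replace the unquantified requirement in [1] that $n$ be sufficiently large.
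- Assumption 2.2 follows from (2.1) whenever $2k\sqrt N(\sqrt{\widehat s}+\tau)\ge C_3\sqrt{\widehat s\log d}$. In general, neither it nor the norm bound can be deleted (Appendix A).

### 2.4 Main Theorem

The statistical error and the privacy error of one round are
$$\psi=C_2\frac{\sqrt{\lambda_1\lambda_{k+1}}}{\lambda_k}\sqrt{\frac{\widehat s(k+\log d)}n},\qquad \zeta=\frac{2\nu}{\lambda_k}\Big(\sqrt{2k\widehat s}+\sqrt{2\widehat s\log d}+\tau\Big).$$

**Theorem 2.3.** Under Assumptions 2.1 and 2.2, with probability at least $1-Te^{-\tau^2/2}-1/n-1/d$, for all $1\le t\le T+1$,
$$\mathcal D(Q^{(t)})\le\rho^{\,t-3/2}\,\mathcal D(Q^{(0)})+\frac{\psi+\zeta}{1-\rho}.\tag{2.6}$$
In particular, with $C'=17C_2\sqrt{C_1}$,
$$\begin{aligned}\mathcal D(Q^{(t)})\le{}&\rho^{t/4}\min\Big\{\sqrt{1-\rho^{1/2}},\frac12\Big\}+\frac{C'}{1-\rho^{1/4}}\frac{\sqrt{\lambda_1\lambda_{k+1}}}{\lambda_k-\lambda_{k+1}}\sqrt{\frac{ks^*(k+\log d)}n}\\&+\frac{\alpha}{\sqrt3(1-\rho^{1/4})(1-\alpha)}\Big(1+2\sqrt{\frac{ks^*}{\widehat s}}\Big).\end{aligned}\tag{2.7}$$

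Inequality (2.7) is the conclusion of [1, Theorem 4.3] in the form derived in [1, §B.8]. Our failure probability is smaller than the one given there.

## 3 Proof for the Main Theorem

### 3.1 Sketch of Proof

Put $\beta=\sqrt{s^*/\widehat s}$ and $\eta=(1-\rho)/30$. The first of three lemmas is deterministic.

**Lemma 3.1** (Thresholding)**.** Let $K=Q^*A+B$ have rank $k$, with $A\in\mathbb R^{k\times k}$ invertible, and let $\mathcal I$ be the set of rows retained by $\mathsf{Thr}(K)$. Then
$$\mathcal D(\mathsf{Thr}(K))\le\Big(\|A^{-1}\|+\beta\,\frac{\|KA^{-1}\|}{\sigma_{\min}(K)}\Big)\|B_{\mathcal I\cup\mathcal S}\|_{\rm F}.$$

To choose $A$ and $B$, we split the sample covariance into blocks:
$$L=\frac{Q^{*\top}\widehat\Sigma Q^*}{\lambda_k},\qquad W=\frac{P\widehat\Sigma Q^*}{\lambda_k},\qquad M=\frac{P\widehat\Sigma P}{\lambda_k}.$$
These blocks do not depend on the iterate, so one event serves for all rounds. The next two lemmas are stated under the assumptions of Theorem 2.3.

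**Lemma 3.2** (Sample covariance)**.** With probability at least $1-1/n-1/d$,
$$\sigma_{\min}(L)\ge1-\eta,\quad\|WL^{-1}\|\le\frac{\eta}{1-\eta},\quad\|M\|\le\rho^{7/4},\quad\max_{|\mathcal J|\le2\widehat s}\|W_{\mathcal J}\|_{\rm F}\le\frac\psi4.\tag{3.1}$$

**Lemma 3.3** (One round)**.** Condition on the samples and on the noise before round $t$. If (3.1) holds and $\mathcal D(Q^{(t)})\le R$, then with probability at least $1-e^{-\tau^2/2}$,
$$\mathcal D(Q^{(t+1)})\le\rho\,\mathcal D(Q^{(t)})+\psi+\zeta.$$

The lemmas are proved in §3.3–§3.5, and §3.6 sums the recursion.

### 3.2 Technical Preliminaries

**Lemma 3.4** ([11, 12]; proved in Appendix B)**.** Let $\mathbf y_i$ be the image of $\mathbf z_i$ under a fixed linear map, with covariance $\Gamma\preceq I$, and let $\widehat\Gamma=\frac1n\sum_i\mathbf y_i\mathbf y_i^\top$. For $u\ge1$, with probability at least $1-e^{-u}$,
$$\|\widehat\Gamma-\Gamma\|\le C(\sqrt\xi+\xi),\qquad\xi=(\operatorname{tr}\Gamma+u)/n.$$

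**Lemma 3.5** (Gaussian concentration and [13, Theorem II.13])**.** Let $H\in\mathbb R^{p\times k}$, $p\ge k$, have i.i.d. $N(0,1)$ entries. For $u>0$, each of the following fails with probability at most $e^{-u^2/2}$:
$$\|H\|_{\rm F}\le\sqrt{pk}+u,\qquad\|H\|\le\sqrt p+\sqrt k+u,\qquad\sigma_{\min}(H)\ge\sqrt p-\sqrt k-u.$$

We also record what the assumptions say in our notation. Condition (2.3) gives $d\ge\widehat s>7s^*\ge7k$ and
$$1+2\beta\le\rho^{-1/2}\le\sqrt3.\tag{3.2}$$
Since $\sqrt{2k}+\sqrt{2\log d}\le k+2\sqrt{\log d}$, condition (2.1) and Assumption 2.2 with $C_3\ge32$ give
$$\zeta\le\alpha+4\alpha/C_3\le9\alpha/8.\tag{3.3}$$
Factoring differences of squares shows that
$$(1-\rho^2)^{3/2}\le4(1-\rho)\sqrt{1-\rho^{1/2}},\qquad1-\rho^{1/4}\le\tfrac49(1-\rho).\tag{3.4}$$
Hence (2.2) gives $\alpha\le\frac49(1-\rho)\sqrt2R$ and (2.4) gives $\psi\le\frac16(1-\rho)\sqrt2R$. With (3.3), this yields
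$$\psi+\zeta\le(1-\rho)R.\tag{3.5}$$

### 3.3 Proof of Lemma 3.1

Write $K=VU$ as in §2.2. The columns of $K_{\mathcal I}A^{-1}$ lie in the range of $\mathsf{Thr}(K)$. Since orthogonal projection minimizes distance,
$$\mathcal D(\mathsf{Thr}(K))\le\|K_{\mathcal I}A^{-1}-Q^*\|_{\rm F}=\|B_{\mathcal I\cup\mathcal S}A^{-1}-K_{\mathcal S\setminus\mathcal I}A^{-1}\|_{\rm F}.\tag{3.6}$$
No discarded row of $V$ is longer than a retained row, and $|\mathcal S\setminus\mathcal I|\le\beta^2|\mathcal I\setminus\mathcal S|$ because $s^*\le\widehat s$. Thus $\|V_{\mathcal S\setminus\mathcal I}\|_{\rm F}\le\beta\|V_{\mathcal I\setminus\mathcal S}\|_{\rm F}$. On the rows outside $\mathcal S$ we have $V=BU^{-1}$. Therefore
$$\|K_{\mathcal S\setminus\mathcal I}A^{-1}\|_{\rm F}\le\|V_{\mathcal S\setminus\mathcal I}\|_{\rm F}\|UA^{-1}\|\le\beta\,\|B_{\mathcal I\setminus\mathcal S}\|_{\rm F}\,\|U^{-1}\|\,\|UA^{-1}\|.$$
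Here $\|U^{-1}\|=1/\sigma_{\min}(K)$ and $\|UA^{-1}\|=\|KA^{-1}\|$. Apply the triangle inequality in (3.6). □

### 3.4 Proof of Lemma 3.2

*Operator norms.* We have $\lambda_k\le\operatorname{tr}\Sigma\le1$ and $\nu\ge1/n$. Also $\sqrt{\widehat s}\ge(1-\rho)^{-1}$ by (2.3), and $\alpha\le(1-\rho)^{3/2}$ by (2.2). Assumption 2.2 therefore gives $n\ge n\lambda_k\ge C_3(1-\rho)^{-5/2}$. As $\log n\le5n^{1/5}$,
$$\frac{\operatorname{tr}\Sigma/\lambda_k+\log n}{n}\le6C_3^{-4/5}(1-\rho)^2.\tag{3.7}$$

Let $\Sigma_+$ be $\Sigma$ with its last $d-k$ eigenvalues raised to $\lambda_k$. The vectors $\mathbf y_i=\Sigma_+^{-1/2}\mathbf x_i$ have covariance $\Gamma\preceq I$ with $\operatorname{tr}\Gamma\le\operatorname{tr}\Sigma/\lambda_k$. For large $C_3$, Lemma 3.4 and (3.7) give $\|\widehat\Gamma-\Gamma\|\le\eta$ with probability at least $1-1/n$. Put $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)/\lambda_k\succeq I$ and $r=\lambda_{k+1}/\lambda_k$. Block by block, we obtain
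$$\|\Lambda^{-1/2}L\Lambda^{-1/2}-I\|\le\eta,\qquad\|W\Lambda^{-1/2}\|\le\eta,\qquad\|M\|\le r+\eta.\tag{3.8}$$
The first two claims of (3.1) follow, because $L\succeq(1-\eta)\Lambda$ and
$$WL^{-1}=(W\Lambda^{-1/2})(\Lambda^{-1/2}L\Lambda^{-1/2})^{-1}\Lambda^{-1/2}.$$
For the third, $\gamma^2-r=(1-r)^3/(3+r)^2\ge0$ gives $r\le\rho^2$, and $\rho^{7/4}-\rho^2\ge3^{-7/4}(1-\rho)/4\ge\eta$.

*Rows of $W$.* If $\lambda_{k+1}=0$, then $W=0$ almost surely. Otherwise, for each $j\le d$, apply Lemma 3.4 with $u=2\log d$ to
$$\mathbf y_i=\big((\lambda_k\Lambda)^{-1/2}Q^{*\top}\mathbf x_i,\ \lambda_{k+1}^{-1/2}e_j^\top P\mathbf x_i\big)\in\mathbb R^{k+1}.$$
Its covariance is diagonal, with entries at most one. Put $\omega=(k+\log d)/n$. With probability at least $1-1/d$, all $d$ deviations are at most $C(\sqrt\omega+\omega)$. If $\omega\le1$, the off-diagonal block gives
$$\|e_j^\top P\widehat\Sigma Q^*\|^2\le C\lambda_1\lambda_{k+1}\omega.$$
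If $\omega>1$, the last diagonal entry gives $e_j^\top P\widehat\Sigma Pe_j\le C\lambda_{k+1}\omega$. The same bound then follows by Cauchy–Schwarz, since $\|Q^{*\top}\widehat\Sigma Q^*\|\le2\lambda_1$ by (3.8). Summing over $j\in\mathcal J$ proves the last claim for large $C_2$. □

### 3.5 Proof of Lemma 3.3

Write $Q=Q^{(t)}$, $\theta=\mathcal D(Q)$ and $G=G^{(t)}/\lambda_k$. Scaling does not affect $\mathsf{Thr}$, so $Q^{(t+1)}=\mathsf{Thr}(K)$ with $K=\widehat\Sigma Q/\lambda_k+G$.

*The noise.* Let $\Pi$ project onto the orthogonal complement of the columns of $Q^*$ and $\widehat\Sigma Q$. It is fixed by the conditioning and has rank at least $d-2k$. Put $g=\sigma_{\min}(\Pi G)$ and $u=\tau+\sqrt{2\widehat s\log d}$. Lemma 3.5 gives
$$\max_{|\mathcal I|=\widehat s}\|G_{\mathcal I\cup\mathcal S}\|_{\rm F}\le\frac\zeta2,\qquad\|G\|-g\le\frac{\nu}{\lambda_k}\big(\sqrt d-\sqrt{d-2k}+2\sqrt k+2u\big)\le\zeta,$$
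except with probability $\big(\binom d{\widehat s}+2\big)e^{-u^2/2}\le e^{-\tau^2/2}$. The rest of the proof is deterministic.

*The decomposition.* Write $Q=Q^*Y+E$, with $Y=Q^{*\top}Q$ and $E=PQ$. Then $K=Q^*A+B$, where
$$A=LY,\qquad B=WY+F+G,\qquad F=Q^*W^\top E+ME.$$
The matrix $E$ has at most $2\widehat s$ nonzero rows, and $\|E\|_{\rm F}=\theta\le1$. So (3.1) gives $\|W^\top E\|_{\rm F}\le\psi/4$. For the retained set $\mathcal I$, it follows that
$$\|F\|_{\rm F}\le\rho^{7/4}\theta+\frac\psi4,\qquad\|B_{\mathcal I\cup\mathcal S}\|_{\rm F}\le\rho^{7/4}\theta+\frac{\psi+\zeta}2.\tag{3.9}$$
Moreover, since $2\eta\le R^2$,
$$\sigma_{\min}(A)\ge a:=(1-\eta)\sqrt{1-R^2}\ge\sqrt{1-2R^2}=\max\{\rho^{1/4},\sqrt3/2\}.\tag{3.10}$$

*The ratio in Lemma 3.1.* The full noise matrix may be much larger than the signal, but it enlarges numerator and denominator alike. From $KA^{-1}=Q^*+WL^{-1}+(F+G)A^{-1}$ and (3.5),
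$$a\|KA^{-1}\|\le\frac a{1-\eta}+\|F\|+\|G\|\le1+\rho R+\psi+\zeta+g\le1+R+g.$$
Next, $Q^{*\top}K=A+W^\top E+Q^{*\top}G_{\mathcal S}$ has least singular value at least $a-(\psi+\zeta)/2\ge a-R/3$. This exceeds $b:=0.79$, because $\eta\le1/45$ and $R^2\le1/8$. Since $\Pi K=\Pi G$ and $\Pi Q^*=0$, we get $\sigma_{\min}(K)^2\ge b^2+g^2$. Finally, $1+R<1.36<\sqrt3\,b$, so Cauchy–Schwarz yields
$$a\|KA^{-1}\|\le\sqrt3\,b+g\le2\sqrt{b^2+g^2}\le2\sigma_{\min}(K).$$

Lemma 3.1 and (3.9) now give
$$\mathcal D(Q^{(t+1)})\le\frac{1+2\beta}{a}\Big(\rho^{7/4}\theta+\frac{\psi+\zeta}2\Big)\le\rho\theta+\psi+\zeta,$$
because $(1+2\beta)/a\le\min\{\rho^{-3/4},2\}$ by (3.2) and (3.10). □

### 3.6 Proof of Main Theorem

Let $\theta_t=\mathcal D(Q^{(t)})$. Apply Lemma 3.1 to $K=Q^{(0)}$, with $A=Q^{*\top}Q^{(0)}$ and $B=PQ^{(0)}$. By (3.2), we have $1+\beta\le(1+\rho^{-1/2})/2\le\rho^{-1/2}(1-R^2)$. Hence
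$$\theta_1\le\frac{1+\beta}{\sqrt{1-R^2}}\,\theta_0\le\rho^{-1/2}\theta_0\le R.$$
By (3.5), the recursion $\theta_{t+1}\le\rho\theta_t+\psi+\zeta$ preserves the bound $\theta_t\le R$. Lemmas 3.2 and 3.3 therefore show that it holds in all $T$ rounds, with the stated probability. Summing the geometric series gives (2.6).

To obtain (2.7), we compare the three terms.

- Since $\rho^{1/4}\ge1/\sqrt2$, we have $\rho^{t-3/2}\theta_0\le\rho^{t-1}R\le\rho^{t/4}\sqrt2R$.
- Condition (2.3) gives $\widehat s\le17C_1ks^*/(1-\rho)^2$. Also $1-\lambda_{k+1}/\lambda_k\le2(1-\gamma)\le2(1-\rho+\alpha)\le4(1-\rho)$. Hence $\sqrt{\widehat s}/\lambda_k\le17\sqrt{C_1ks^*}/(\lambda_k-\lambda_{k+1})$, and $\psi/(1-\rho)$ is at most the second term of (2.7).
- By (3.3) and (3.4), $\zeta/(1-\rho)\le\alpha/\big(2(1-\rho^{1/4})\big)$, which is at most the third term. □

## A Appendix: Two Hypotheses That Cannot Be Deleted

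Both examples take $N=1$, $T=2$, $\tau=5$, $C_1=2$, $Q^{(0)}=Q^*$ and $\lambda_{k+1}=0$, with $n,d\to\infty$. Conditions (2.4) and (2.5) are then trivial. For $\alpha\le1/100$, the right side of (2.7) at $t=2$ is below $1/2$. The probability claimed in [1] eventually exceeds $0.99$.

**Assumption 2.2.** Let $k=s^*=1$ and $\Sigma=e_1e_1^\top$, and let $\mathbf z_i$ have independent random signs as entries. Then $\mathbf x_i=\pm e_1$ and $\widehat\Sigma=\Sigma$. The choice $\alpha=1/100$ satisfies (2.2) and gives $\widehat s=16$. Take $n=d$, and choose the privacy level so that $\nu=\sigma/n=1/\sqrt{\log d}$. Condition (2.1) reads $20\nu\le1/100$, so Assumption 2.1 holds for large $d$.

The first averaged reply is $e_1+\nu h$, with $h$ standard Gaussian. With probability tending to one, its first entry has magnitude below $1.1$. The number of other entries of magnitude above $1.2$ is binomial with mean $d^{\,0.28+o(1)}$, so it exceeds $16$ with probability tending to one. The first row is then discarded and $\mathcal D(Q^{(2)})=1$, contradicting (2.7).

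This example satisfies the inequality in Assumption 2.2 with $C_3=1/400$. Thus $\sqrt{\log d}$ cannot be replaced there by a function of smaller order.

**The norm bound.** Take Gaussian samples with $\Sigma=\lambda Q^*Q^{*\top}$, $s^*=k$, $n=k-1$ and $d=\widehat s$. Choose $\alpha$ small and then $\lambda$ large, so that every hypothesis except $\|\mathbf x_i\|\le1$ holds. Since $n<k$, some unit vector $w$, independent of $G^{(1)}$, satisfies $\widehat\Sigma Q^{(1)}w=0$. The range of $Q^{(2)}$ then contains the isotropic Gaussian vector $G^{(1)}w$. As $k\to\infty$ we have $k/d\to0$, so $\mathcal D(Q^{(2)})\ge1-o(1)$ in probability.

## B Appendix: Proof of Lemma 3.4

The inequality is due to Koltchinskii and Lounici [11]. The argument below is Zhivotovskiy's [12], which builds on work of Catoni and coauthors.

Assume $\Gamma\ne0$. Let $\mu=N\big(0,I/(2\operatorname{tr}\Gamma)\big)$ and $\Omega=\{f:f^\top\Gamma f\le1\}$. Markov's inequality gives $\mu(\Omega)\ge1/2$. For a unit vector $v$, let $\mu_v$ be $\mu$ conditioned on $\Omega$ and then translated by $v$. It has mean $v$, is supported in $2\Omega$, and satisfies
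$$\mathrm{KL}(\mu_v\|\mu)=\log\frac1{\mu(\Omega)}+\operatorname{tr}\Gamma\le1+\operatorname{tr}\Gamma.$$

For $f,h\in2\Omega$, the variable $\langle f,\mathbf y_i\rangle\langle h,\mathbf y_i\rangle$ is a product of two sub-Gaussian variables with variance proxy at most $4\kappa^2$, so it is sub-exponential. Hence, for fixed $0<\ell\le c$,
$$\phi(f,h)=n\ell\,f^\top(\widehat\Gamma-\Gamma)h-Cn\ell^2\quad\text{satisfies}\quad\mathbb Ee^{\phi(f,h)}\le1.$$
By Fubini and Markov, $\iint_{2\Omega\times2\Omega}e^\phi\,d\mu\,d\mu\le e^u$ with probability at least $1-e^{-u}$. On this event, Jensen's inequality gives, for all unit vectors $v,w$,
$$n\ell\,v^\top(\widehat\Gamma-\Gamma)w-Cn\ell^2=\iint\phi\,d\mu_v\,d\mu_w\le u+\mathrm{KL}(\mu_v\|\mu)+\mathrm{KL}(\mu_w\|\mu)\le3n\xi.$$
Take $\ell=\min\{c,\sqrt\xi\}$. □
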